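# One Node Suffices: A Short Proof of the Max-Cost Bound for Greedy Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the guarantee behind the feature-budgeted random forests of Nan, Wang and Saligrama: for an admissible impurity function, greedy minimax splits give a tree whose max-cost is within a factor $O(\log n')$ of optimal on $n'$ examples. Earlier proofs obtain a good split by running an adversary through an optimal tree and summing inequalities along its path. We read a good split off a single node, by subtracting one inequality from another. The proof is self-contained. It covers arbitrary nonnegative costs, multiway classifiers, real-valued impurities and approximately greedy choices.

## 1 Introduction

In diagnosis, search ranking and similar tasks, a predictor pays for each feature it examines. A decision tree suits such tasks because an example pays only for the features on its own path. Nan et al. (2015b) build their budgeted forests from trees grown by a rule called GreedyTree. Their main result (Theorem 2.2 there) is that the largest cost paid in such a tree is within a logarithmic factor of the best possible.

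The substance of the theorem is that some split always removes, *in every outcome*, a fraction of the impurity at least as large as the fraction of the optimal budget that it spends. The logarithm then comes from the usual set cover calculation (Chvátal, 1979; Wolsey, 1982).

We find this split directly. Say that an optimal tree is *behind* at an impure node if the fraction of impurity remaining is at least the fraction of budget remaining. The tree is behind at its root and at none of its leaves. At a deepest node where it is behind, it catches up in one step whatever the outcome. The split at that node is the one we want.

**Related Work:** Moshkov (2010) obtained a logarithmic guarantee for the impurity that counts differently labeled pairs. Saettler et al. (2014) analyze that impurity by following worst outcomes through an optimal tree, telescoping along the resulting path, and inducting over subinstances. Nan et al. (2015a,b) use the same scheme for all admissible impurities.

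Analogous bounds hold for interactive covering. Guillory and Bilmes (2010), following Hanneke (2006), pass through an auxiliary max-min cost defined over all answering oracles. Yuan and Tang (2022) construct a worst-case realization by simulating the optimal policy, and then average over the tests it performs. The statement of our Lemma 2.1 has a counterpart in each of these analyses. Our contribution is its proof.

Choosing a deepest heavy node is the classical way to find the centroid of a tree. Szyfelbein (2026) applies it to an optimal decision tree in a simplified analysis of a different algorithm. His threshold is fixed at half the hypotheses, and it yields a whole path of tests that are useful together. Our threshold falls with the remaining budget, which makes one test useful on its own. We have not seen this argument elsewhere.

## 2 Greedy Trees with Feature Costs

Let $S$ be a set of $n'$ labeled examples. Each feature $t$ has a cost $c(t)\ge 0$ and a family $\mathcal G_t$ of classifiers. A *split* $g$ is a feature $t$ together with a classifier from $\mathcal G_t$, and we write $c(g)=c(t)$. For $A\subseteq S$, let $A_g^i$ be the set of examples in $A$ on which $g$ has outcome $i$.

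A decision tree has a split at each internal node and a child for every outcome. An outcome that does not occur at a node leads to an empty leaf. An example $s$ pays $cost(D,s)$, the total cost of the distinct features on its path in the tree $D$. The *max-cost* of $D$ is $\max_{s\in S}cost(D,s)$.

Given an impurity function $F$ on subsets of $S$, let $D_F$ be the family of trees whose leaves all have impurity zero. Let $OPT$ be the least max-cost in $D_F$.

### 2.1 The Algorithm

The *risk* of a split $g$ on a set $A$ is

$$
R(g,A)=\max_i\frac{c(g)}{F(A)-F(A_g^i)},
$$

taken to be $\infty$ if a denominator vanishes. Fix a constant $\lambda\ge1$. Starting from $A=S$, GreedyTree does the following.

1. If $F(A)=0$, return a leaf.
2. Otherwise choose a split $\hat g$ with $R(\hat g,A)\le\lambda R(g,A)$ for all splits $g$.
3. Recurse on each $A_{\hat g}^i$.

The exact rule is $\lambda=1$, and larger $\lambda$ gives the $\lambda$-greedy rule of Nan et al. The algorithm may reuse features. We write $Cost_F(S)$ for the max-cost of its output.

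### 2.2 Bounding the Max-Cost

**Definition** (Nan et al., 2015b). Scale $F$ so that its least nonzero value is $1$. It is *admissible* if:

- (A1) $F(A)\ge0$ for all $A$;
- (A2) $F(A)=0$ whenever no two examples in $A$ have different labels;
- (A3) $F(B)\le F(A)$ for $B\subseteq A$;
- (A4) $F(B\cup\{s\})-F(B)\le F(A\cup\{s\})-F(A)$ for $B\subseteq A$ and $s\notin A$;
- (A5) $\log F(S)=O(\log n')$.

Like Nan et al., we use the standard consequence that an outcome removes at least as much impurity from a larger set:

$$
F(B)-F(B_g^i)\le F(A)-F(A_g^i)\qquad\text{for }B\subseteq A. \tag{1}
$$

To see this, add the examples of $B\setminus B_g^i$, none of which lies in $A_g^i$, one at a time to both $B_g^i$ and $A_g^i$. By (A4), $F(B)-F(B_g^i)\le F(A_g^i\cup B)-F(A_g^i)$. By (A3), $F(A_g^i\cup B)\le F(A)$.

We keep the hypotheses of the original theorem: $F$ is admissible, and there is an optimal tree $D^*\in D_F$ in which no example meets the same feature twice. The following lemma supplies the good split.

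**Lemma 2.1.** *For every $A\subseteq S$ with $F(A)>0$, some split $g$ has $R(g,A)\le OPT/F(A)$.*

**Proof.** Put $r=OPT/F(A)$. For a node $v$ of $D^*$, let $A_v$ be the set of examples of $A$ that reach $v$. Let $b_v$, the remaining budget, be $OPT$ minus the costs of the splits strictly above $v$. Call $v$ *behind* if

$$
F(A_v)>0\quad\text{and}\quad b_v\le rF(A_v). \tag{2}
$$

The root is behind. No leaf is, since $D^*\in D_F$ and $F$ is monotone. Take a deepest node $v$ that is behind, let $g$ be its split, and let $w$ be its child for any outcome $i$. Then

$$
b_w\ge rF(A_w). \tag{3}
$$

If $F(A_w)>0$, this holds because $w$ is not behind. If $F(A_w)=0$, it says that $b_w\ge0$. This holds because any example in the nonempty set $A_v$ pays for all the splits above $w$, whose features are distinct.

Subtract (3) from (2) and apply (1) with $B=A_v$:

$$
c(g)=b_v-b_w\le r\big(F(A_v)-F(A_w)\big)\le r\big(F(A)-F(A_g^i)\big).
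$$

Both impurity differences are positive, since $F(A_w)=F(A_v)$ would make $w$ behind as well. As $i$ was arbitrary, $R(g,A)\le r$. ∎

The theorem now follows by adding up what one example pays. If $F(S)=0$, the output is a leaf of cost zero, so assume $F(S)>0$.

**Theorem 2.2.** *Suppose that $F$ is admissible and that some optimal tree in $D_F$ uses no feature twice on the same example. Then GreedyTree returns a tree in $D_F$ with*

$$
Cost_F(S)\le\lambda\big(1+\ln F(S)\big)\,OPT=O(\log n')\cdot OPT.
$$

**Proof.** By Lemma 2.1, the split chosen on a set $A$ has risk at most $\lambda\,OPT/F(A)$. This is finite, so every child has smaller impurity and hence fewer examples. The recursion therefore ends, with a tree $D\in D_F$.

Fix an example $s$. Let $g_1,\dots,g_k$ be the splits on its path in $D$, and let $F(S)=f_0>f_1>\dots>f_k=0$ be the impurities along that path. Then

$$
cost(D,s)\le\sum_{j=1}^k c(g_j)
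\le\lambda\,OPT\sum_{j=1}^k\Big(1-\frac{f_j}{f_{j-1}}\Big)
\le\lambda\,OPT\Big(1+\ln\frac{f_0}{f_{k-1}}\Big). \tag{4}
$$

The second inequality is the bound on the risk. For the third, the term $j=k$ equals $1$, and we apply $1-x\le\ln(1/x)$ to the others. Since $f_{k-1}\ge1$, the explicit bound follows, and (A5) gives its order. ∎

### 2.3 Discussion of the Proof

The proof is complete. The remarks below compare it with its predecessors and show that no strength has been lost.

**What has been removed.** The proofs of Saettler et al., Nan et al., Guillory and Bilmes, and Yuan and Tang all assign worst outcomes to tests, run an optimal strategy against those outcomes, and combine one diminishing-returns inequality for each test in the resulting sequence. Lemma 2.1 assigns no outcomes and sums nothing over the optimal tree. It applies (1) at one node and treats all outcomes there alike.

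It also compares every set $A$ with the same tree $D^*$. So we do not need the optimal costs of subinstances, their monotonicity, the induction on approximation ratios, or the exchange argument that Nan et al. use for the base case.

**The constant.** For $\lambda=1$, our factor is the $1+\ln F(S)$ obtained by Nan et al. For $\lambda>1$, their calculation displays $\lambda\log F(S)+1$, but its base case treats the greedy choice as exact. If the last split on each path is exact, the last term in (4) loses its factor $\lambda$ and we get that constant too. Otherwise the additive $\lambda$ is necessary, as the classical harmonic example for weighted set cover shows.

Take $s_0$ in one class and $s_1,\dots,s_k$ in another, and let $F$ count differently labeled pairs, so that $F(S)=k$. For $0\le j\le k$, feature $t_j$ has a single classifier, which asks whether the example is $s_j$. Set $c(t_0)=1$ and $c(t_j)=\lambda/j$ for $j\ge1$. Then $OPT=1$, because $t_0$ suffices and separating $s_0$ from $s_1$ requires $t_0$ or $t_1$.

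On $\{s_0,\dots,s_j\}$ the least risk is $1/j$, and $t_j$ has risk $\lambda/j$. The algorithm may thus choose $t_k,\dots,t_1$, and $s_0$ then pays $\lambda(1+\frac12+\dots+\frac1k)$. For $k=1$ this is equality in Theorem 2.2. As $k\to\infty$, it shows that the coefficient of $\ln F(S)$ cannot be lowered.

**Repeated features.** The hypothesis on $D^*$ enters only through $b_w\ge0$, and it cannot be dropped. Modify the last example so that $t_1,\dots,t_k$ each cost $1$, while $t_0$ costs $2$ and its family consists of the classifiers of $t_1,\dots,t_k$. The exact greedy rule never selects $t_0$, so $s_0$ pays $k$. A tree that uses $t_0$ repeatedly has max-cost $2$.

## 3 Conclusion and Future Work

The max-cost guarantee for GreedyTree follows from looking at one node of an optimal tree, namely a deepest node at which that tree is behind. The argument relies on a single budget that is valid for every example. It therefore does not address the question, raised by Nan et al., of an expected-cost guarantee for minimax splits. It would be interesting to know whether a weighted choice of nodes can play the same role there.

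## References

Chvátal, V. A greedy heuristic for the set-covering problem. *Mathematics of Operations Research*, 4(3):233–235, 1979.

Guillory, A. and Bilmes, J. Interactive submodular set cover. In *ICML*, 2010. arXiv:1002.3345.

Hanneke, S. The cost complexity of interactive learning. Manuscript, 2006.

Moshkov, M. J. Greedy algorithm with weights for decision tree construction. *Fundamenta Informaticae*, 104(3):285–292, 2010.

Nan, F., Wang, J., and Saligrama, V. Max-cost discrete function evaluation problem under a budget. arXiv:1501.02702, 2015a.

Nan, F., Wang, J., and Saligrama, V. Feature-budgeted random forest. In *ICML*, 2015b. arXiv:1502.05925.

Saettler, A., Laber, E., and Cicalese, F. Trading off worst and expected cost in decision tree problems and a value dependent model. arXiv:1406.3655, 2014.

Szyfelbein, M. Simpler logarithmic approximation algorithms for the optimal decision tree and adaptive set cover. arXiv:2604.12036, 2026.

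Wolsey, L. A. An analysis of the greedy algorithm for the submodular set covering problem. *Combinatorica*, 2(4):385–393, 1982.

Yuan, J. and Tang, S. Worst-case adaptive submodular cover. arXiv:2210.13694, 2022.
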